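# Random Features Model at Exponential Width: Precise Asymptotic Learning Curves beyond Gaussian Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limiting training and test errors of $\ell_1$-regularized least squares on $m=e^{\alpha d}$ random features. The sample size $n$ is proportional to the input dimension $d$, and the target is any bounded multi-index function. At this width, selecting neurons is a form of feature learning and Gaussian equivalence fails. We replace it by an explicit dimension-free convex program. The program is exact for $\alpha<1/4$ when the penalty exceeds a constant times $\sqrt{d/n}$, and for every $\alpha$ when an entropy term of that order is added. The same analysis gives the learning curves of the fully trained mean-field two-layer network at temperatures above a constant times $1/\sqrt{nd}$.

## 1 Introduction

High-dimensional limits describe the generalization of overparameterized models exactly, and the random features (RF) model is their standard test case. Bosch, Panahi, Özçelikkale and Dubhashi [1] found its learning curves for separable strongly convex penalties and, under a sparsity condition, for the $\ell_1$ penalty. In their setting $n$, $m$ and $d$ are proportional. They motivate the $\ell_1$ penalty as a way to select a subnetwork from a random hidden layer.

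This raises a question that the proportional regime cannot answer: how well can selecting neurons replace training them? The analysis in [1] passes through Gaussian equivalence, which replaces each neuron by a linear function plus noise. Wherever that replacement is valid, no nonlinear part of the target is learned. The best of $m$ random directions has overlap about $\sqrt{2\log m/d}$ with a given direction, so selection produces aligned neurons once $\log m$ is of order $d$.

At that width the estimator uses exponentially rare neurons. Their outputs on the training set are not described by two moments, and the selection favors neurons that fit the noise as well as the signal. Both effects must be tracked exactly.

**Contributions**: We give a convex program whose variables describe populations of rare neurons. Its value bounds the training error from below for all parameters, and a restricted version bounds it from above. We prove that the two bounds agree in a range that, for small $\alpha$, contains the usual LASSO tuning at every $n/d\ge1$. In that range we obtain the test error and the limiting law of the prediction, for every minimizer and with no sparsity assumption. We also solve the entropy-regularized infinite-width network. Outside the stated range we obtain only the two bounds.

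## 2 Related Works

Precise RF asymptotics at proportional width appear in [1, 2, 3, 4]. Ridge regression is also understood at polynomial scalings [5], where it cannot fit more than a linear function from $n\asymp d$ samples [6].

With infinitely many neurons, the $\ell_1$ model is the convex neural network of [7, 8]. Those works show that it adapts to low-dimensional structure, through bounds that are not exact. The entropic version is the limit of noisy gradient descent [9, 10], and sample complexity bounds for it are given in [11]. Exact asymptotics for wide trained networks are known for quadratic activations with $n\asymp d^2$ [12]. Work on perceptrons and projection pursuit [13, 14, 15] concerns one or a fixed number of weight vectors. We know of no published exact learning curve at exponential width.

Several ideas in the proof are borrowed. Revealing a Gaussian matrix by successive conditioning is due to Bolthausen [16] and underlies state evolution [17]. Moment computations after such conditioning appear in [18, 19]. Describing a set of weights by a center and an orthogonal remainder follows the TAP approach [20]. Convex hulls of exponentially many random points were linked to large deviations in [21]. We combine these ideas with convex duality and an energy increment argument, so that no message passing iteration has to be shown to converge.

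## 3 Random Features Model

Let $z_1,\dots,z_n\sim\mathcal N(0,I_d)$ be the independent rows of a matrix $Z$. The labels are
$$y_i=f_*(x_i)+\epsilon_i,\qquad x_i=U^Tz_i,$$
where $U\in\mathbb R^{d\times p}$ has orthonormal columns. Independently of the data, draw $w_1,\dots,w_m$ from $\pi=\mathcal N(0,I_d/d)$, and let $\pi_m$ be their empirical measure. The model is
$$f_\theta(z)=\frac1m\sum_{j=1}^m\theta_j\,\sigma(w_j^Tz).$$
For $\lambda>0$ and $\mu\ge0$, let $\hat\theta$ be any measurable minimizer of the convex function
$$P(\theta)=\frac1{2n}\sum_{i=1}^n(y_i-f_\theta(z_i))^2+\frac1m\sum_{j=1}^m|\theta_j|\Big(\lambda+\frac\mu d\log(1+|\theta_j|)\Big).\tag{1}$$
The case $\mu=0$ is the LASSO. The entropy term plays the role that the quadratic part of the elastic net plays in [1]. We study
$$\mathcal E_{train}=P(\hat\theta),\qquad \mathcal E_{gen}=\tfrac12\,\mathbb E_{(z_0,y_0)}\big(y_0-f_{\hat\theta}(z_0)\big)^2,$$
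where $(z_0,y_0)$ is a new sample.

## 4 Main Results

### 4.1 Overview of Main Results

**A surrogate sample.** Let $\omega=(x,\epsilon,g_1,g_2,\dots)$ have independent coordinates $x\sim\mathcal N(0,I_p)$, $\epsilon\sim\mathcal N(0,\sigma_\epsilon^2)$ and $g_k\sim\mathcal N(0,1)$. Put $y=f_*(x)+\epsilon$. Write $L^2$ for the square-integrable functions of $\omega$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$.

Fix an orthonormal basis $(e_k)_{k\ge1}$ of $L^2$ such that $e_k$ depends only on $(x,\epsilon,g_1,\dots,g_{k-1})$. For example, list the products of Hermite polynomials, and at step $k$ take the first unused product that qualifies. With $\eta=\lim n/d$ and $h=(h_0,h_1,\dots)\in\mathbb R^p\times\ell^2$, define
$$\mathsf Zh=h_0^Tx+\sum_{k\ge1}h_k\Big(g_k+\frac{e_k}{\sqrt\eta}\Big)\in L^2.\tag{2}$$
The terms $e_k/\sqrt\eta$ record how far a weight vector can adapt to the training set.

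**Neuron types.** For $a,b\in\mathbb R$, $s>0$ and $\xi\sim\mathcal N(0,1)$, let
$$\psi(b,a,s)=\min_{u\in\mathbb R}\ \log\mathbb E\,e^{b\sigma(a+s\xi)-u\xi},\qquad\psi'=\partial_b\psi,\qquad D=b\psi'-\psi.\tag{3}$$
A *type* is a triple $T=(h,s,b)$ with $h\in\mathbb R^p\times\ell^2$, $s>0$ and $b\in L^2$. Its *feature* and *rarity* are
$$F_T=\psi'(b,\mathsf Zh,s)\in L^2,\qquad I_T=J(h,s)+\eta\,\mathbb E D(b,\mathsf Zh,s),\tag{4}$$
where $J(h,s)=\frac12(|h|^2+s^2-1)-\log s\ge0$.

A type represents neurons with a common center $h$ and individual remainders of length $s$, whose pre-activations on each sample are tilted by $b$. They form about a fraction $e^{-dI_T}$ of all neurons, and their average output is $F_T$.

**The limit problem.** Let
$$\tilde P=\inf\Big\{\frac12\Big\|y-\sum_t\rho_tF_{T_t}\Big\|^2+\sum_t|\rho_t|(\lambda+\mu I_{T_t})\Big\},\tag{5}$$
where the infimum is over finite families of real numbers $\rho_t$ and types with $I_{T_t}<\alpha$. By Fenchel–Rockafellar duality,
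$$\tilde P=\max_{\Lambda\in\mathcal C}\Big\{\langle y,\Lambda\rangle-\frac12\|\Lambda\|^2\Big\},\qquad\mathcal C=\{\Lambda:|\langle\Lambda,F_T\rangle|\le\lambda+\mu I_T\text{ whenever }I_T<\alpha\}.\tag{6}$$
The maximizer $\Lambda$ is the projection of $y$ onto $\mathcal C$. It is also the limit of the residuals along any minimizing sequence in (5). With $\phi_\epsilon$ the density of the noise, set
$$\tilde{\mathcal E}_{gen}=\frac{\sigma_\epsilon^2}2+\mathbb E\Big[\frac{|\epsilon|}{\phi_\epsilon(\epsilon)}\mathbf 1\{\epsilon\Lambda<0\}\Big].\tag{7}$$

**Theorem 1 (Informal statement).** *If the penalty is at least of order $\sqrt{d/n}$, then $\mathcal E_{train}\approx\tilde P$ and $\mathcal E_{gen}\approx\tilde{\mathcal E}_{gen}$. This holds for every $\alpha$ with the entropy term, and for $\alpha<1/4$ without it.*

**Discussion of Main Result:** The width enters only through the budget $I_T<\alpha$. A population spends this budget on aligning with the target through $h_0$, on changing its norm, and on fitting the sample through $(h_k)_{k\ge1}$ and $b$.

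For odd $\sigma$, a formal expansion at $(h,s,b)=(0,1,0)$ gives $F_T\approx\rho_1\mathsf Zh+\rho_*^2b$ and $I_T\approx\frac12(|h|^2+\eta\rho_*^2\|b\|^2)$. Here $\rho_1=\mathbb E\xi\sigma(\xi)$ and $\rho_*^2=\mathbb E\sigma(\xi)^2-\rho_1^2$ are the constants of [1]. The linear-plus-noise model is thus the leading term of (4) for a small budget.

Problem (5) is infinite-dimensional, but it does not involve $n$, $m$ or $d$. Keeping finitely many coordinates of $h$ and $\omega$ gives values that decrease to $\tilde P$, by the continuity proved in Appendix A.

### 4.2 Assumptions

- **A1** The activation $\sigma$ is Lipschitz and nonconstant, with $|\sigma|\le1$.
- **A2** The integer $p$ and the bounded measurable function $f_*$ are fixed. The noise is i.i.d. $\mathcal N(0,\sigma_\epsilon^2)$, independent of $Z$, with $\sigma_\epsilon>0$.
- **A3** As $d\to\infty$, $n/d\to\eta\in(0,\infty)$ and $(\log m)/d\to\alpha\in(0,\infty)$.
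- **A4** For a sufficiently large constant $C_*$ depending only on $(\sigma,f_*,\sigma_\epsilon)$, one of the following holds.
  - Case A: $\mu\sqrt\eta\ge C_*$, with $\alpha$ and $\lambda>0$ arbitrary.
  - Case B: $\mu=0$, $\eta\ge1$, $\alpha<\frac14$ and $\lambda\sqrt\eta\ge C_*\alpha/(1-4\alpha)$.

The usual LASSO tuning is $\lambda=c\sqrt{(\log m)/n}\approx c\sqrt{\alpha/\eta}$. For any $c>0$, Case B contains it for all $\eta\ge1$ once $\alpha$ is small. We write w.h.p. for "with probability tending to one", and random $o(\cdot)$ terms are understood in probability.

### 4.3 Bounds for All Parameters

Let $\kappa(\xi)=\exp(b\sigma(a+s\xi)-u\xi-\psi)$, where $u$ is the minimizer in (3). For standard Gaussians $\xi,\xi'$ with correlation $q$, put
$$G(q)=\mathbb E\,\kappa(\xi)\kappa(\xi'),\qquad\chi(b,a,s)=\sup_{0<q\le1}\frac{2\log G(q)}{q^2}.$$
Call a type *stable* if $\eta\,\mathbb E\chi(b,\mathsf Zh,s)<1$. Define $\bar P$, $\bar{\mathcal C}$ and $\bar\Lambda$ as in (5) and (6), using only stable types.

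**Theorem 2.** *Under A1–A3, for all $\lambda>0$ and $\mu\ge0$,*
$$\tilde P-o(1)\le\mathcal E_{train}\le\bar P+o(1).$$

#### 4.3.1 Proof Sketch of Theorem 2

We reveal $Z$ one direction at a time, so that it acts as (2) on the revealed directions. Every weight vector has a small component in one of many consecutive blocks of these directions. Cutting the vector at that block gives a center and a remainder with centered pre-activations. A first moment bound then controls how many neurons correlate with the residual. Conversely, a second moment argument produces a population of neurons for each stable type. The proof is in Appendices B–E.

### 4.4 Precise Learning Curves

**Theorem 3.** *Under A1–A4, we have $\tilde P=\bar P$ and $\mathbb P(\Lambda=0)=0$. For every choice of minimizer, in probability,*
$$\mathcal E_{train}\to\tilde P,\qquad\frac1n\sum_i(y_i-f_{\hat\theta}(z_i))^2\to\|\Lambda\|^2,\qquad\mathcal E_{gen}\to\tilde{\mathcal E}_{gen}.$$
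*Given the training data and weights, the law of $(x_0,f_{\hat\theta}(z_0)-f_*(x_0))$ converges weakly, in probability, to the law of a pair $(x,\Delta)$ determined by*
$$\mathbb P(\Delta<e\mid x)=\mathbb P(\Lambda>0\mid x,\ \epsilon=e)\quad\text{for a.e. }(x,e).\tag{8}$$
*These conclusions also hold without A4 whenever $\mu>0$ and $\tilde P=\bar P$.*

#### 4.4.1 Proof Sketch of Theorem 3

Only types with $b$ proportional to the residual matter in (6), and A4 makes the relevant ones stable. This gives convergence of the training residuals. If a new sample is added to the training set, the sign of its residual tells on which side of its label the previous prediction fell. This converts training residuals into (7) and (8), without uniqueness of $\hat\theta$. The proof is in Appendix F.

### 4.5 Results for Trained Mean-Field Networks

Let $\hat\nu$ minimize, over probability measures on $\mathbb R^d$,
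$$P_{mf}(\nu)=\frac1{2n}\sum_i\Big(y_i-\int\sigma(w^Tz_i)\,\nu(dw)\Big)^2+\frac\mu d\,\mathrm{KL}(\nu\|\pi).$$
This is the objective of noisy gradient descent on an infinitely wide hidden layer, with weight decay $\mu$ and temperature $\mu/d$ [9, 10].

**Theorem 4.** *Assume A1, A2, $n/d\to\eta$ and $\mu\sqrt\eta\ge C_*$. Then the limits in Theorem 3 hold for $\hat\nu$, with $\tilde P$ and $\Lambda$ replaced by the value and maximizer of*
$$\max_{\Lambda\in L^2}\ \inf_{h,s}\Big\{\langle y,\Lambda\rangle-\frac12\|\Lambda\|^2+\mu J(h,s)-\mu\eta\,\mathbb E\,\psi\Big(\frac{\Lambda}{\mu\eta},\mathsf Zh,s\Big)\Big\}.\tag{9}$$

The proof is in Appendix G.

## 5 Feature Learning by $\ell_1$ Regularization

The range of Theorem 3 includes learning curves along which a nonlinear target is learned completely.

**Corollary 1.** *Let $\sigma$ and $f_*$ be odd, for example $\sigma=\tanh$. Fix a sufficiently small $\alpha>0$, and take $\mu=0$ and $\lambda=2\sigma_\epsilon\sqrt{\alpha/\eta}$. Then Theorem 3 applies for every $\eta\ge1$, and $\Delta\to0$ in probability as $\eta\to\infty$.*

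In the Gaussian surrogate model, the prediction is jointly Gaussian with $x$, so it cannot approach a nonzero bounded odd function. Gaussian equivalence therefore fails at arbitrarily small positive $\alpha$. Consistency itself is expected from [7, 8]; Theorem 3 adds the exact error at each $\eta$. The proof is in Appendix H.

## 6 Conclusion

At exponential width, the regularized RF model reduces to a convex program over types of rare neurons. We have not determined the limit for the LASSO with $\alpha\ge1/4$, or for penalties below the range of A4. We expect unstable types to matter in part of that region, and the entropy in (4) to require a Parisi-type correction as in [13]. Unbounded activations are also left open.

---

## Appendix A: Centered Tilts

**Lemma 1.**

(a) *The functions $u,\psi,\psi',D,\chi$ are continuous in $(b,a,s)$. The function $\psi$ is convex in $b$, with $\psi(0,a,s)=0$ and $|\psi'|\le1$. Also $u^2\le4|b|$, and*
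$$\mathbb E\kappa=1,\qquad\mathbb E[\xi\kappa]=0,\qquad\mathbb E[\sigma(a+s\xi)\kappa]=\psi',\qquad\mathbb E[\kappa\log\kappa]=D.$$

(b) *For an absolute constant $C_0$, we have $\chi\le C_0b^2$ and $\chi\le4D+C_0|b|^3$.*

(c) *For $(a,s)$ in a compact subset of $\mathbb R\times(0,\infty)$, we have $D\ge c\min(b^2,1)$ for some $c>0$.*

*Proof.* The log-moment generating function in (3) is smooth and convex in $(b,u)$, strictly convex in $u$, and within $|b|$ of $u^2/2$. Hence the minimizer is unique, continuous, and smooth in $b$, and the identities follow by differentiation. Comparing with $u=0$ gives $u^2/2-|b|\le\psi\le|b|$.

In terms of the normalized Hermite coefficients of $\kappa$,
$$G(q)=1+\sum_{k\ge2}\hat\kappa_k^2q^k.$$
Since $\kappa$ varies continuously in Gaussian $L^2$, so does $\chi$. This proves (a).

For (b), write $\kappa=g\,e^{-u\xi-u^2/2}$, where $|\log g|\le2|b|$. Suppose first that $|b|\le1$. Centering gives $u=\mathbb E_{\xi\sim\mathcal N(-u,1)}[(g-1)(\xi+u)]$, so $|u|\le C|b|$ and $\|\kappa-1\|_3\le C|b|$. Also $\chi\le2\|\kappa-1\|_2^2$. The inequality $(1+r)\log(1+r)\ge r+r^2/2-r^3/6$ gives
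$$D\ge\tfrac12\|\kappa-1\|_2^2-\tfrac16\|\kappa-1\|_3^3,$$
and both bounds follow.

Now let $|b|\ge1$. We have $\mathbb E\kappa^2\le e^{4|b|+u^2}\le e^{8|b|}$. Gaussian hypercontractivity and Jensen's inequality give
$$G(q)\le(\mathbb E\kappa^{1+q})^{2/(1+q)}\le(\mathbb E\kappa^2)^{2q}\le e^{16|b|q}.$$
Put $q_0=1/(16|b|)$. If $q\ge q_0$, then $\log G(q)\le(q/q_0)^2$. If $q\le q_0$, the power series gives $G(q)-1\le(e-1)(q/q_0)^2$. So $\chi\le C_0b^2\le C_0|b|^3$.

For (c), $\partial_b^2\psi$ is the variance of $\sigma(a+s\xi)$ left after linear regression on $\xi$ under the tilted law. It is continuous, and positive because $\sigma$ is not affine. Now integrate $\partial_bD=b\,\partial_b^2\psi$. ∎

By the lemma and uniform integrability, $F_T$, $I_T$ and $\mathbb E\chi$ are continuous in $(h,b)$ for the Hilbert norms.

Given $\Lambda\in L^2$ and $(h,s)$, we will use the path of types $T_\beta=(h,s,\beta\Lambda)$, $\beta\ge0$. Let $\Psi(\beta)=\mathbb E\psi(\beta\Lambda,\mathsf Zh,s)$. Then
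$$\langle\Lambda,F_{T_\beta}\rangle=\Psi'(\beta),\qquad I_\beta:=I_{T_\beta}=J+\eta(\beta\Psi'(\beta)-\Psi(\beta)).$$
The function $I_\beta$ is continuous and nondecreasing, with $I_0=J$. For any type $T=(h,s,b)$, convexity gives $\psi(\beta\Lambda)\ge\psi(b)+\psi'(b)(\beta\Lambda-b)$. Taking expectations, we get for $\beta>0$
$$\langle\Lambda,F_T\rangle\le\langle\Lambda,F_{T_\beta}\rangle+\frac{I_T-I_\beta}{\eta\beta}.\tag{10}$$

## Appendix B: Coupling the Data to the Surrogate

On $\mathbb R^n$, let $\langle\mathbf a,\mathbf b\rangle_n=\mathbf a^T\mathbf b/n$, with norm $\|\cdot\|_n$. The symbol $\Pi$ denotes an orthogonal projection. A function of $\omega$ has *level $K$* if it depends only on $(x,\epsilon,g_1,\dots,g_K)$. A vector $h$ has level $K$ if $h_k=0$ for $k>K$. We use throughout that $\|Z\|_{op}\le(2+\eta^{-1/2})\sqrt n$ w.h.p.

Given copies $\omega_1,\dots,\omega_n$ of $\omega$, boldface denotes the vector of values, as in $\mathbf e_k=(e_k(\omega_i))_i$.

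**Lemma 2.** *Using extra randomness independent of the weights, one can construct i.i.d. copies $\omega_i$ extending $(x_i,\epsilon_i)$, orthonormal vectors $v_k\perp U$, subspaces $L_K\subset\mathbb R^n$ and a filtration $\mathcal F_K$ with the following properties. Fix $K$, let $d$ be large, and put $E_K=\mathrm{span}(U,v_1,\dots,v_K)$.*

(a) *The vectors $v_1,\dots,v_K$, the space $L_K$ and the level-$K$ coordinates of all $\omega_i$ are $\mathcal F_K$-measurable. The space $L_K$ has dimension $K$, contains $\mathbf e_1,\dots,\mathbf e_K$, and satisfies $Z^TL_K\subset E_K$.*

(b) *Given $\mathcal F_K$, the restriction of $Z$ to $E_K^\perp$ is distributed as $\Pi_{L_K}^\perp\tilde Z$, where $\tilde Z:E_K^\perp\to\mathbb R^n$ is standard Gaussian.*

(c) *$\|Zv_k-\mathbf g_k-\mathbf e_k/\sqrt\eta\|_n=o(1)$ for $k\le K$.*

*Proof.* Start with $L_0=\{0\}$ and let $\mathcal F_0$ be generated by $(x_i,\epsilon_i)_i$. At step $k$, the vector $\mathbf e_k$ is already known. Let $\hat{\mathbf e}_k$ be the unit vector along $\Pi_{L_{k-1}}^\perp\mathbf e_k$, chosen arbitrarily in $L_{k-1}^\perp$ if this vanishes. Adjoin it to $L_{k-1}$ to get $L_k$.

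By (b), the vector $\Pi_{E_{k-1}}^\perp Z^T\hat{\mathbf e}_k$ is standard Gaussian in $E_{k-1}^\perp$ and independent of $\Pi_{L_k}^\perp Z\Pi_{E_{k-1}}^\perp$. Write it as $\ell_kv_k$ with $|v_k|=1$ and $\ell_k>0$. Then $\Pi_{L_k}^\perp Zv_k$ is standard Gaussian in $L_k^\perp$ and independent of $\Pi_{L_k}^\perp Z\Pi_{E_k}^\perp$. Add an independent standard Gaussian vector of $L_k$ to it. The sum $\mathbf g_k\sim\mathcal N(0,I_n)$ is independent of the past.

Adjoining $\ell_k,v_k,\mathbf g_k$ to the filtration gives (a) and (b). Moreover,
$$Zv_k=\Pi_{L_k}^\perp\mathbf g_k+\ell_k\hat{\mathbf e}_k.$$
By the law of large numbers, $\|\sqrt n\,\hat{\mathbf e}_k-\mathbf e_k\|_n=o(1)$ and $\ell_k^2/n\to1/\eta$. This gives (c). Stop after $\lfloor\sqrt d\rfloor$ steps and draw the remaining coordinates independently. ∎

We identify a vector $h$ of level $K$ with $Uh_0+\sum_kh_kv_k\in E_K$. By (c), $\|Zh-\mathbf a\|_n=o(1)$, where $a=\mathsf Zh$.

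Write $w=h+sv$ with $h\in E_K$ and $v$ a unit vector of $E_K^\perp$. Under $\pi$, the vector $v$ has the uniform law $\varpi$ and is independent of $(h,s)$. By the Gaussian and chi-square densities, $(h,s)$ satisfies a large deviation principle with speed $d$ and rate $J$.

## Appendix C: An Upper Bound on the Mass of Useful Neurons

**Proposition 1.** *Let $\Lambda\in L^2$, $M>0$ and $t\in\mathbb R$ satisfy $\langle\Lambda,F_T\rangle\le t$ whenever $I_T<M$. Put $H(w)=\langle\boldsymbol\Lambda,\sigma(Zw)\rangle_n$. For every $\delta>0$ there is $\delta'>0$ such that w.h.p.*
$$\pi\{H>t+\delta\}\le e^{-(M+\delta')d}.$$

*Proof.* **Reductions.** Since $|F_T|\le1$ and $|\sigma|\le1$, a small $L^2$ change in $\Lambda$ changes $t$ and $H$ by uniformly small amounts. So assume that $\Lambda$ is bounded and has level $K_0$. It suffices to show, for all $\delta>0$ and all small $\tau>0$, that w.h.p.
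$$\pi\{H>t+\delta\}\le e^{-(M-C\tau)d}.\tag{11}$$
Here and below, $C$ does not depend on $\tau$. Indeed, $H$ is $C$-Lipschitz w.h.p. Gaussian isoperimetry then improves (11) by a factor $e^{-\delta^2d/2C^2}$ at the threshold $t+2\delta$, and we can take $\tau$ small.

**Choice of tilt.** Let $\beta_1=M/(\eta\delta)$. For each $(h,s)$ with $J<M$, there is $\beta\in[0,\beta_1]$ such that
$$J+\eta\big(\beta(t+\delta)-\Psi(\beta)\big)\ge M.\tag{12}$$
If $I_\beta$ reaches $M$ on this interval, take the first such $\beta$. There $\Psi'(\beta)\le t$ by continuity, which gives (12). Otherwise $\Psi'\le t$ on the whole interval, and $\beta=\beta_1$ works. Set $u_{h,s}=u(\beta\Lambda,\mathsf Zh,s)$. By Lemma 1, $|u_{h,s}|\le C$.

**Choice of levels.** Choose $B$ with $\pi\{|w|>B\}\le e^{-Md}$, and let $N=\lceil B^2/\tau^2\rceil$. We define $K_1<\dots<K_N$ recursively.

Given $K_l$, cover the pairs $(h,s)$ with $h$ of level $K_l$, $|h|\le B$ and $0\le s\le B$ by finitely many closed cubes in $\{s\ge0\}$ of diameter $\tau$. In each cube, mark a minimizer of $J$. Choose $K_{l+1}$ so that, for every marked point with $J<M$, the function $u_{h,s}$ lies within $\tau$ of $\mathrm{span}(e_1,\dots,e_{K_{l+1}})$.

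If $|w|\le B$, then for some $l<N$
$$|(\Pi_{E_{K_{l+1}}}-\Pi_{E_{K_l}})w|\le\tau.\tag{13}$$
Fix $l$ and a cube, and put $K=K_l$ and $K'=K_{l+1}$. Let $\mathcal W$ be the set of $w$ that satisfy (13) and $H(w)>t+\delta$, and whose level-$K$ pair lies in the cube. The number of choices does not depend on $d$, so it suffices to bound $\pi(\mathcal W)$.

Let $(h,s)$ be the marked point. The cube has mass at most $e^{-Jd+o(d)}$, so we may assume $J<M$. Then $s\ge e^{-M-1}$.

**Chernoff bound.** Let $a=\mathsf Zh$ and $u=u_{h,s}$, which have level $K$. For $\zeta\in\mathbb R^n$ define
$$\Xi(\zeta)=\sum_i\big[\beta\Lambda_i\,\sigma(a_i+s\zeta_i)-u_i\zeta_i\big].$$
Let $v$ be the direction of the component of $w\in\mathcal W$ in $E_K^\perp$. By (13), $|\Pi_{E_{K'}}v|\le C\tau$. Since $Z^TL_{K'}\subset E_{K'}$, w.h.p.
$$|\langle\mathbf u,Zv\rangle_n|\le C|\Pi_{E_{K'}}v|+C\|\Pi_{L_{K'}}^\perp\mathbf u\|_n\le C\tau.$$
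Also $\|Zw-\mathbf a-sZv\|_n\le C\tau$. Therefore, w.h.p., every $w\in\mathcal W$ satisfies $\Xi(Zv)\ge n(\beta(t+\delta)-C\tau)$.

Now condition on $\mathcal F_K$ and fix $v$. Then $Zv$ is distributed as $\Pi_{L_K}^\perp\boldsymbol\xi$ with $\boldsymbol\xi\sim\mathcal N(0,I_n)$. The independent vector $\Pi_{L_K}\boldsymbol\xi$ has norm at most $\sqrt{2K}$ with probability at least $1/2$, and $\Xi$ is $C\sqrt n$-Lipschitz. Hence
$$\mathbb E[e^{\Xi(Zv)}\mid\mathcal F_K]\le2e^{C\sqrt{Kn}}\exp\sum_i\psi(\beta\Lambda_i,a_i,s)=e^{n\Psi(\beta)+o(n)}.$$
Integrate over $\varpi$ and apply Markov's inequality. W.h.p.,
$$\pi(\mathcal W)\le\exp\big(-d\,[J+\eta(\beta(t+\delta)-\Psi(\beta))-C\tau]\big).$$
With (12), this proves (11). ∎

## Appendix D: Realizing a Stable Type

**Proposition 2.** *Let $T$ be stable and $\delta>0$. W.h.p. there is a probability measure $\nu$ on $\mathbb R^d$, independent of the weights, such that*
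$$\frac{d\nu}{d\pi}\le e^{(I_T+\delta)d},\qquad\Big\|\int\sigma(Zw)\,\nu(dw)-\mathbf F_T\Big\|_n\le\delta.$$

*Proof.* By continuity, assume that $h$ and $b$ have level $K$ and that $b$ is bounded. Condition on $\mathcal F_K$. Put $a=\mathsf Zh$, and let $\kappa_i,G_i,\chi_i,D_i$ correspond to $(b_i,a_i,s)$. With $d'=\dim E_K^\perp$, we may assume that
$$\sum_i\chi_i\le\vartheta d'\ \text{ for a fixed }\vartheta<1,\qquad\sum_iD_i=(I_T-J)d+o(d).$$
Using the matrix $\tilde Z$ of Lemma 2(b), define
$$\mathcal L(v)=\prod_i\kappa_i((\tilde Zv)_i),\qquad\mathcal Z=\int\mathcal L\,d\varpi.$$

**Total mass.** We have $\mathbb E\mathcal Z=1$. Let $q=v^Tv'$ for independent $v,v'\sim\varpi$. The even moments of $\sqrt{d'}q$ are at most those of a standard Gaussian. Since $0\le G_i(q)\le G_i(|q|)$,
$$\mathbb E\mathcal Z^2=\mathbb E\prod_iG_i(q)\le\mathbb Ee^{\vartheta d'q^2/2}\le(1-\vartheta)^{-1/2}.$$
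By the Paley–Zygmund inequality, $\mathcal Z\ge1/2$ with probability bounded below.

**Average output.** The function $\kappa_i(\xi)(\sigma(a_i+s\xi)-F_{T,i})$ has mean zero and uniformly bounded $L^2$ norm. Its covariance at correlation $q$ is therefore at most $C|q|$ in absolute value. Expanding the square gives
$$\mathbb E\Big\|\int\big(\sigma(\mathbf a+s\tilde Zv)-\mathbf F_T\big)\mathcal L\,d\varpi\Big\|_n^2\le C\,\mathbb E\big[|q|e^{\vartheta d'q^2/2}\big]\to0.\tag{14}$$

**Truncation and projection.** Under the law of $\tilde Z$ reweighted by $\mathcal L(v)$, the variables $(\tilde Zv)_i$ are independent, centered and of bounded variance. Also $\log\mathcal L(v)$ has mean $\sum_iD_i$ and variance $O(n)$. Let $\mathcal B=\{v:\mathcal L(v)>e^{(I_T-J+\delta)d}\}$. Then
$$\mathbb E\int_{\mathcal B}\mathcal L\,d\varpi\to0,\qquad\mathbb E\int\|\Pi_{L_K}\tilde Zv\|_n\,\mathcal L\,d\varpi\le C\sqrt{K/n}.\tag{15}$$

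**Concentration.** Define
$$\Phi(\tilde Z)=\inf_{\nu_0}\Big\|\int\sigma(\mathbf a+s\Pi_{L_K}^\perp\tilde Zv)\,\nu_0(dv)-\mathbf F_T\Big\|_n,$$
over probability measures with $d\nu_0/d\varpi\le4e^{(I_T-J+\delta)d}$. Take $\nu_0$ proportional to $\mathbf 1_{\mathcal B^c}\mathcal L\varpi$. By (14) and (15), $\Phi\le\delta$ with probability bounded below. The function $\Phi$ is $C/\sqrt n$-Lipschitz in the Frobenius norm, so Gaussian concentration gives $\Phi<2\delta$ w.h.p.

Choose $\nu_0$ witnessing this bound. Let $\nu$ be the law of $h'+s'v$, where $v\sim\nu_0$ and, independently, $(h',s')$ has its law under $\pi$ conditioned to lie within $\delta$ of $(h,s)$. For large $d$, the conditioning event has mass at least $e^{-(J+\delta)d}$. Both claims follow with $C\delta$ in place of $\delta$, which suffices. ∎

## Appendix E: Proof of Theorem 2

View $\theta$ as a function on the weights, with $\|\theta\|_1=\int|\theta|\,d\pi_m$. Put $\mathsf c(I)=\lambda+\mu I$ and $I_\theta=d^{-1}\log(1+|\theta|)$. The penalty is then $r(\theta)=\int|\theta|\,\mathsf c(I_\theta)\,d\pi_m$. Comparing with $\theta=0$ shows that all near-minimizers satisfy $\|\theta\|_1\le R$ w.h.p., for a constant $R$.

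**Lower bound.** Let $\Lambda$ solve (6), and define $H$ as in Proposition 1. For every $\theta$,
$$P(\theta)=\tfrac12\|\mathbf y-\mathbf f_\theta-\boldsymbol\Lambda\|_n^2+\langle\mathbf y,\boldsymbol\Lambda\rangle_n-\tfrac12\|\boldsymbol\Lambda\|_n^2+\int\big(|\theta|\mathsf c(I_\theta)-\theta H\big)\,d\pi_m.\tag{16}$$
Choose $0=M_0<\dots<M_k=\alpha$ with $\mathsf c(M_l)-\mathsf c(M_{l-1})\le\delta$, and let $A_l=\{|H|>\mathsf c(M_l)+\delta\}$. Apply Proposition 1 to $\pm\Lambda$, and then Markov's inequality over the weights. For some $\delta'>0$, w.h.p.
$$\pi_m(A_l)\le e^{-(M_l+\delta')d}\qquad(1\le l\le k).$$
In particular $\pi_m(A_k)<1/m$, so $A_k$ contains no weight.

On $\{M_{l-1}\le I_\theta<M_l\}\cap A_l$ we have $|\theta|\le e^{M_ld}$ and $|H|\le\|\boldsymbol\Lambda\|_n$. These sets therefore contribute $o(1)$ to the integral in (16). At every other weight, the integrand is at least $-2\delta|\theta|$. Since $\delta$ is arbitrary, uniformly over $\|\theta\|_1\le R$,
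$$P(\theta)\ge\tilde P+\tfrac12\|\mathbf y-\mathbf f_\theta-\boldsymbol\Lambda\|_n^2-o(1).\tag{17}$$

**Upper bound.** Take coefficients $\rho_1,\dots,\rho_k$ and stable types with $I_{T_t}<\alpha$. Choose $\delta$ so that $I_{T_t}+\delta<\alpha$ for all $t$, and let $\theta^t=d\nu_t/d\pi$ come from Proposition 2.

Over the draw of the weights, $\int\theta^t d\pi_m$ and each $f_{\theta^t}(z_i)$ have variance at most $e^{(I_{T_t}+\delta)d}/m\to0$. So $\|\theta^t\|_1=1+o(1)$ and $\|\mathbf f_{\theta^t}-\mathbf F_{T_t}\|_n\le\delta+o(1)$. For $\theta=\sum_t\rho_t\theta^t$, convexity gives
$$r(\theta)\le\frac1k\sum_tr(k\rho_t\theta^t)\le\sum_t|\rho_t|\,\mathsf c(I_{T_t}+\delta)+o(1).$$
Let $\delta\to0$ and take the infimum over families. This gives $\min P\le\bar P+o(1)$. ∎

## Appendix F: Proof of Theorem 3

Since $\mathcal C\subset\bar{\mathcal C}$, we have $\tilde P=\bar P$ and $\Lambda=\bar\Lambda$ as soon as $\bar\Lambda\in\mathcal C$. Since $0\in\bar{\mathcal C}$, both $\|\bar\Lambda\|$ and $\|y-\bar\Lambda\|$ are at most $\|y\|$.

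Fix $T=(h,s,b)$ with $I_T<\alpha$, and form the path $T_\beta$ from $\bar\Lambda$. We bound $\langle\bar\Lambda,F_T\rangle$. The same argument applies to $-\bar\Lambda$.

### F.1 Case A

Let $\beta_0=1/(\mu\eta)$. For $\beta\le\beta_0$, Lemma 1(b) gives $\eta\,\mathbb E\chi\le C_0\|y\|^2/(\mu^2\eta)<1$, so $T_\beta$ is stable.

By continuity, we can choose $\beta\in(0,\beta_0]$ with $I_\beta<\alpha$ and either $\beta=\beta_0$ or $I_\beta\ge I_T$. In both situations, (10) gives
$$\langle\bar\Lambda,F_T\rangle\le\lambda+\mu I_\beta+\mu(I_T-I_\beta)=\lambda+\mu I_T.$$
Hence $\bar\Lambda\in\mathcal C$.

### F.2 Case B

If $\lambda\ge\|y\|$, then $y\in\mathcal C$, so $\Lambda=\bar\Lambda=y$, which has no atom. Assume from now on that $\lambda<\|y\|$. The constants $c,C$ below depend only on $(\sigma,f_*,\sigma_\epsilon)$, and not on $C_*\ge1$.

**The value is bounded below.** A union bound gives $\max_j|\langle\boldsymbol\epsilon,\sigma(Zw_j)\rangle_n|\le2\sigma_\epsilon\sqrt{\alpha/\eta}$ w.h.p. Let $t=\min(1,\lambda\sqrt\eta/(2\sigma_\epsilon\sqrt\alpha))$. The identity (16), with $t\boldsymbol\epsilon$ in place of $\boldsymbol\Lambda$, gives
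$$P(\theta)\ge\tfrac12\|\mathbf y-\mathbf f_\theta-t\boldsymbol\epsilon\|_n^2+\tfrac12t\sigma_\epsilon^2-o(1).\tag{18}$$
By Theorem 2, $\bar P\ge c\min(1,C_*\sqrt\alpha)\ge c\sqrt\alpha$.

**The tilt is small.** Since $J<\alpha<1/4$ and $\eta\ge1$, we have $s\in[\frac12,2]$ and $\|\mathsf Zh\|^2\le8\alpha$. Let
$$\mathcal G=\{|\bar\Lambda|\le2|y|,\ |\mathsf Zh|\le A\}.$$
The quantity $y\bar\Lambda-\bar\Lambda^2/2$ is at most $y^2/2$, and it is negative when $|\bar\Lambda|>2|y|$. By the Cauchy–Schwarz and Chebyshev inequalities,
$$\bar P\le\mathbb E[|y\bar\Lambda|\mathbf 1_{\mathcal G}]+C\sqrt\alpha/A.$$
Choose the constant $A$ so that the last term is at most $\bar P/2$.

For $\beta\le1$, Lemma 1(c) gives $D(\beta\bar\Lambda,\mathsf Zh,s)\ge c\beta^2\bar\Lambda^2/(1+4y^2)$ on $\mathcal G$. Another application of Cauchy–Schwarz gives $I_\beta\ge c_1\eta\beta^2\bar P^2$ for a constant $c_1>0$. Define $\beta_0$ by $c_1\eta\beta_0^2\bar P^2=\alpha$. It does not depend on $T$, and
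$$\eta\beta_0^2\le C\max(\alpha,C_*^{-2}).\tag{19}$$
Since $\eta\ge\sqrt\eta\ge\max(1,C_*\alpha/\|y\|)$, we have $\beta_0\le1$ for large $C_*$. Hence $I_{\beta_0}\ge\alpha$.

**Every $T_\beta$ with $I_\beta<\alpha$ is stable.** Such a $\beta$ is less than $\beta_0$. By Lemma 1(b) and (19), $\eta\,\mathbb E\chi\le C\max(\alpha,C_*^{-2})$. This is less than one if $\alpha\le\alpha_0$, for a small constant $\alpha_0$, and $C_*$ is large.

Now let $\alpha>\alpha_0$. The function $y-\bar\Lambda$ is a limit of nearly optimal sums $\sum_t\rho_tF_{T_t}$, so $|y-\bar\Lambda|\le\bar P/\lambda$. Together with $\|y-\bar\Lambda\|\le\|y\|$, this gives $\mathbb E|\bar\Lambda|^3\le C/\lambda$. The second bound of Lemma 1(b) yields, for large $C_*$,
$$\eta\,\mathbb E\chi\le4\alpha+\frac{C\eta\beta_0^3}\lambda\le4\alpha+\frac C{\lambda\sqrt\eta}\le4\alpha+\frac{C(1-4\alpha)}{C_*\alpha_0}<1.$$

In (10), let $\beta$ increase to the first point where $I_\beta=\alpha$. Treating both signs, we obtain
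$$|\langle\bar\Lambda,F_T\rangle|\le\lambda-\frac{\alpha-I_T}{\eta\beta_0}.\tag{20}$$
In particular, $\bar\Lambda\in\mathcal C$.

### F.3 The Generalization Error

Assume $\tilde P=\bar P$. By Theorem 2 and (17), every $\theta$ with $P(\theta)\le\min P+o(1)$ satisfies
$$\|\mathbf y-\mathbf f_\theta-\boldsymbol\Lambda\|_n=o(1).\tag{21}$$
This proves the first two limits of the theorem.

**Step 1: adding a sample.** Let $\theta'$ minimize $P(\theta)+\frac1{2n}(y_0-f_\theta(z_0))^2$. Its residuals $\varrho_0,\dots,\varrho_n$ are unique, and the triples $(x_i,\epsilon_i,\varrho_i)$ are exchangeable. Since $\theta'$ is a near-minimizer of $P$, (21) shows that their empirical law converges to the law of $(x,\epsilon,\Lambda)$.

We claim that the law of $(x_0,\epsilon_0,\varrho_0)$, given the original data and weights, has the same limit. Take a bounded Lipschitz function $\varphi$. Put $\varphi_i=\varphi(x_i,\epsilon_i,\varrho_i)$ and $\varphi_\infty=\mathbb E\varphi(x,\epsilon,\Lambda)$. Let $\bar\varphi_i$ be the expectation of $\varphi_i$ over sample $i$ alone.

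Replacing one sample by an independent copy changes the objective by $o(1)$ on $\{\|\theta\|_1\le R\}$. By strong convexity in the fitted values, it changes the residuals by $o(1)$ in $\|\cdot\|_n$. By exchangeability, it changes any fixed other $\varphi_i$ by $o(1)$ in $L^1$. Now $\bar\varphi_i$ and $\bar\varphi_0$ are the same symmetric function of data sets that differ by one such replacement, so $\mathbb E|\bar\varphi_i-\bar\varphi_0|\to0$. Therefore
$$\mathbb E\bar\varphi_0^2=\frac1n\sum_{i=1}^n\mathbb E[\varphi_i\bar\varphi_i]=\mathbb E\Big[\bar\varphi_0\,\frac1n\sum_{i=1}^n\varphi_i\Big]+o(1)\to\varphi_\infty^2.$$
Also $\mathbb E\bar\varphi_0\to\varphi_\infty$, which proves the claim.

**Step 2: the sign of the new residual.** Put $\Delta_d=f_{\hat\theta}(z_0)-f_*(x_0)$ and $\zeta=f_{\theta'}(z_0)-f_{\hat\theta}(z_0)$. Then $\epsilon_0-\Delta_d=\varrho_0+\zeta$. By first-order optimality, $\theta'$ also minimizes $P(\theta)-\varrho_0f_\theta(z_0)/n$. Hence
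$$0\le P(\theta')-P(\hat\theta)\le\varrho_0\zeta/n.\tag{22}$$
So $\epsilon_0-\Delta_d$ has the sign of $\varrho_0$ whenever $\varrho_0\ne0$.

**Step 3: no atom at zero.** First let $\mu>0$. The function $|t|\log(1+|t|)$ has second derivative at least $1/(1+|t|)$. Cauchy–Schwarz along the segment from $\hat\theta$ to $\theta'$ gives, w.h.p.,
$$P(\theta')-P(\hat\theta)\ge\frac{\mu\|\theta'-\hat\theta\|_1^2}{2d(1+R)}\ge\frac{\mu\zeta^2}{2d(1+R)}.$$
With (22), this yields $|\epsilon_0-\Delta_d|\le C|\varrho_0|$. The noise $\epsilon_0$ is independent of $\Delta_d$ and has a bounded density. So $\mathbb P(|\varrho_0|<t)\le Ct+o(1)$, and Step 1 gives $\mathbb P(\Lambda=0)=0$.

In Case B with $\lambda<\|y\|$, put
$$\mu'=\min\Big(\frac1{\eta\beta_0},\frac\lambda{2\alpha}\Big),\qquad\lambda'=\lambda-\mu'\alpha>0.$$
Let $\mathcal C'$ and $\bar{\mathcal C}'$ be the constraint sets for $(\lambda',\mu')$. By (20),
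$$\Lambda\in\mathcal C'\subset\bar{\mathcal C}'\subset\bar{\mathcal C}.$$
Since $\Lambda$ is the projection of $y$ onto the largest of these sets, it is the projection onto each. The problem with parameters $(\lambda',\mu')$ thus has matching bounds and the same residual $\Lambda$. As $\mu'>0$, we again get $\mathbb P(\Lambda=0)=0$.

**Step 4: conclusion.** By Steps 1–3, for every bounded continuous $\varphi$,
$$\mathbb E_{(z_0,y_0)}\big[\varphi(x_0,\epsilon_0)\mathbf 1\{\Delta_d<\epsilon_0\}\big]\to\mathbb E\big[\varphi(x,\epsilon)\mathbf 1\{\Lambda>0\}\big]$$
in probability. W.h.p., $|\Delta_d|\le R+\sup|f_*|$ for all $z_0$. The noise is independent of $(x_0,\Delta_d)$ and has a positive density. So every subsequential limit of the conditional law satisfies (8), which determines it.

Finally, $\Delta^2/2$ is the integral of $|e|$ over the interval between $0$ and $\Delta$. By (8), a point $e$ lies in that interval with probability $\mathbb P(e\Lambda<0\mid\epsilon=e)$. Integrating over $e$ gives (7). ∎

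## Appendix G: Proof of Theorem 4

Let $\Gamma(\Lambda)=\sup_T\{\langle\Lambda,F_T\rangle-\mu I_T\}$, and let $\bar\Gamma$ be the same supremum over stable types. By (10), for fixed $(h,s)$ the best choice is $b=\Lambda/(\mu\eta)$. So (9) maximizes $\langle y,\Lambda\rangle-\frac12\|\Lambda\|^2-\Gamma(\Lambda)$.

With $\bar\Gamma$ in place of $\Gamma$, this is the Fenchel dual of minimizing
$$\frac12\Big\|y-\sum_t\rho_tF_{T_t}\Big\|^2+\mu\sum_t\rho_tI_{T_t}$$
over finite probability mixtures of stable types. Its maximizer $\bar\Lambda$ is a limit of residuals, so $\|\bar\Lambda\|\le\|y\|+1$. For large $C_*$, Lemma 1(b) makes every type with $b=\bar\Lambda/(\mu\eta)$ stable. Thus $\Gamma(\bar\Lambda)=\bar\Gamma(\bar\Lambda)$. Since $\Gamma\ge\bar\Gamma$, both dual problems have the same value and maximizer $\Lambda$.

Proposition 2 and convexity of relative entropy show that $\min P_{mf}$ is at most this value plus $o(1)$.

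For the lower bound, apply Proposition 1 with $t=\Gamma(\Lambda)+\mu M$ for $M=\delta,2\delta,\dots$. Finitely many values suffice because $H$ is bounded. The Gibbs variational principle then gives, uniformly in $\nu$,
$$\int H\,d\nu-\frac\mu d\mathrm{KL}(\nu\|\pi)\le\frac\mu d\log\int e^{dH/\mu}\,d\pi\le\Gamma(\Lambda)+o(1).$$
Expanding the square as in (16) yields (17) for $P_{mf}$.

Appendix F.3 now applies with $\nu$ in place of $\theta$. In Step 3, use $P_{mf}(\nu')-P_{mf}(\hat\nu)\ge\frac\mu{2d}\|\nu'-\hat\nu\|_1^2$, which follows from Pinsker's inequality. ∎

## Appendix H: Proof of Corollary 1

Case B holds for all $\eta\ge1$ once $\alpha<1/4$ and $2\sigma_\epsilon\sqrt\alpha\ge C_*\alpha/(1-4\alpha)$.

Consider types with $b=0$ and $h=(h_0,0,\dots)$, where $(h_0,s)$ is near $(0,1)$. They have rarity less than $\alpha$. Their features are $\sigma_s(h_0^Tx)$, where $\sigma_s(a)=\mathbb E\sigma(a+s\xi)$, and these do not depend on $\eta$.

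Suppose that an odd square-integrable function $g(x)$ is orthogonal to all these features. Differentiating at $h_0=0$ gives $\sigma_s^{(k)}(0)\,\mathbb E[g(x)x^{\otimes k}]=0$. For odd $k$, the factor $\sigma_s^{(k)}(0)$ cannot vanish on an interval of $s$. Otherwise the heat equation would make all higher odd derivatives vanish too, and the nonzero, odd, entire function $\sigma_s$ would be a polynomial bounded on $\mathbb R$. Hence $g=0$, and $f_*$ lies in the closed span of these features.

As $\eta\to\infty$ we have $\lambda\to0$, so (5) gives $\limsup\tilde P\le\sigma_\epsilon^2/2$. Combining (18), where now $t=1$, with (21) gives
$$\|\Lambda-\epsilon\|^2\le2\tilde P-\sigma_\epsilon^2\to0.$$
Thus $\mathbb P(\epsilon\Lambda<0)\to0$. By (8), this is the probability that an independent copy of the noise lies between $0$ and $\Delta$. It follows that $\Delta\to0$ in probability. ∎
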